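# Exponential Stabilization of Spin State Reduction: A Complete Criterion for Smooth Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spin whose component $J_z$ is monitored by homodyne detection can be steered with a transverse magnetic field. We determine which $C^1$ state feedback laws for the associated filter make a prescribed eigenstate of $J_z$ globally exponentially stable in the sense of moments. It is necessary and sufficient that the law vanish at the target and at no other eigenstate, and that two of its partial derivatives at the target satisfy one explicit inequality. For $C^\infty$ laws the same conditions characterize almost sure exponential convergence from every initial state. As a consequence we prove the conjecture of van Handel, Stockton and Mabuchi that their linear law, with gains $G>0$ and $H\ne0$, is globally stabilizing for every spin, every target eigenstate and every positive detection efficiency.

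## I. Introduction

A quantum measurement has a random outcome and leaves the system in the corresponding eigenstate. When the measurement is spread out over time, a controller can act on the partial record and try to choose the outcome. Van Handel, Stockton and Mabuchi [1] posed this task, for a spin $j$, as the stabilization of a nonlinear filter for the conditional state $\rho_t$. To select the eigenvalue $m$ of $J_z$ they proposed the magnetic field

$$
\Phi(\rho)=G\,{\rm Tr}[(J_xJ_z+J_zJ_x-2mJ_x)\rho]+H\,({\rm Tr}[J_z\rho]-m).\tag{1}
$$

A computer search for Lyapunov functions established global stability in examples with $j=\frac12$ and $j=1$. In their conclusion they conjectured that (1) is globally stabilizing for all $j$ and $m$, all measurement strengths $M$ and efficiencies $\eta$, and all $G>0$, $H\neq0$.

Many stabilizing controllers have been found since. De Vries [2] gave sufficient conditions on the gains for $j=\frac12$. Mirrahimi and van Handel [3] stabilized every eigenstate of every spin with a switching law. Tsumura [4] did so with a continuous law, in general different from (1), under a restriction on the gains. Noise-assisted feedback and robustness are treated in [6], [7], and [8] is a recent review.

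The work closest to ours is that of Liang, Amini and Mason [5]. They obtain almost sure exponential convergence from two sufficient conditions: hypotheses on the feedback over the state space that make the target reachable, and a local Lyapunov function. Their examples cover (1) when $j=\frac12$ or $G=0$. For $j\ge\frac32$ and $|m|<j$, however, the law (1) violates their reachability hypothesis once $G$ is large. To our knowledge the conjecture has remained open, and no characterization of the stabilizing laws has been available.

We give such a characterization for $C^1$ laws in the model of [1]. First, we show that reachability is automatic once the undesired eigenstates are not equilibria, so that local stability then implies global stability (Theorem 1). Second, we replace the search for a Lyapunov function by an explicit necessary and sufficient condition for exponential stability (Theorem 2). The conjecture follows, with almost sure decay of the infidelity at rate at least $\min(1,2\eta)M$ (Theorem 3).

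Several ingredients are borrowed. The division into recurrence and local contraction comes from [3], [5], and we use the support theorem as in [5]. Our reachability proof uses the saturation idea of Jurdjevic and Kupka [15]. The use of small moments near an equilibrium goes back to Has'minskiĭ [18]. The Bessel function formula in Lemma 1 is known in the theory of disordered systems [16], [17].

Section II fixes the model and collects the results that we quote. Section III studies the reachable states of the closed loop and its dynamics near the target. Section IV proves the stabilization theorems.

## II. The Controlled Spin Filter

### A. The physical model

Fix $j\in\{\frac12,1,\frac32,\dots\}$, $M>0$ and $\eta\in(0,1]$. Let $\psi_{-j},\dots,\psi_j$ be an orthonormal basis of $\mathbb C^{2j+1}$ and let $P_k=\psi_k\psi_k^*$. With $J_\pm=J_x\pm iJ_y$, the spin operators are

$$
J_z\psi_k=k\psi_k,\qquad J_\pm\psi_k=2c_{\pm k}\psi_{k\pm1},\qquad c_k=\tfrac12\sqrt{(j-k)(j+k+1)}.
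$$

This is the convention $[J_x,J_y]=iJ_z$, which gives the spin-$\frac12$ equations analyzed in [1]. Fix a target $P_m$ and put

$$
Z=J_z-m,\qquad A=-iJ_y=\tfrac12(J_--J_+),\qquad \sigma=\sqrt{\eta M}.
$$

The matrix $A$ is real, antisymmetric and tridiagonal.

Let $\mathcal P$ be the set of density matrices. A *feedback law* is a function $\Phi:\mathcal P\to\mathbb R$ with a $C^1$ extension to the Hermitian matrices of unit trace. We call it $C^\infty$ if the extension can be chosen $C^\infty$. The closed-loop filter is

$$
d\rho_t=\Big(\Phi(\rho_t)[A,\rho_t]-\tfrac M2[Z,[Z,\rho_t]]\Big)dt+\sigma\big(Z\rho_t+\rho_tZ-2\,{\rm Tr}[Z\rho_t]\rho_t\big)dW_t.\tag{2}
$$

It defines a Feller, strong Markov process in $\mathcal P$ [3]. Since $[A,P_k]\ne0$, the state $P_k$ is an equilibrium exactly when $\Phi(P_k)=0$.

We measure the distance to the target by the infidelity $N(\rho)=1-\rho_{mm}$, and write $N_t=N(\rho_t)$. Positivity of $\rho$ gives

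$$
\sum_{k\ne m}|\rho_{km}|^2\le N,\qquad |\rho_{kl}|\le N\quad(k,l\ne m).\tag{3}
$$

Hence $N\le\|\rho-P_m\|\le C\sqrt N$ and $|{\rm Tr}[Z\rho]|\le CN$. Constants $C$ may change from line to line but never depend on the state.

### B. Stochastic stability

**Definition 1.** The target is

1. *stable in probability* if it is an equilibrium and $\mathbb P[\sup_tN_t>a]\to0$ as $\rho_0\to P_m$, for every $a>0$;
2. *globally stable* if it is stable in probability and $N_t\to0$ a.s. for every $\rho_0\in\mathcal P$;
3. *exponentially stable* if there are $p,\gamma,C>0$ such that $\mathbb E N_t^p\le Ce^{-\gamma t}N_0^p$ for all $t\ge0$ and all $\rho_0\in\mathcal P$.

The second notion is the one in the conjecture of [1]. The third is exponential $p$-stability [18] on the whole state space.

### C. Tools

We quote four results. When applying them to (2), we cut off the coefficients outside a neighborhood of $\mathcal P$.

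**Proposition 1** (support theorem [9]). *Let $b$ be a bounded Lipschitz vector field and $s$ a smooth, compactly supported one. For piecewise continuous $w$, the solution of $\dot x=b(x)+s(x)w(t)$ on $[0,T]$ lies in the support of the law of $dx=b(x)dt+s(x)\circ dW$ with the same initial point.*

Let $\mathcal C$ be a closed subset of a Euclidean space. Call $\mathbf n$ an *outer normal* at $r\in\mathcal C$ if $r$ is a point of $\mathcal C$ nearest to $r+\mathbf n$. If a differentiable curve starts at $r$ and stays in $\mathcal C$, then its initial velocity $F$ satisfies $\langle\mathbf n,F\rangle\le0$. There is a converse.

**Proposition 2** (Bony–Brezis theorem [10]). *Let $O$ be open and let $F$ be a Lipschitz vector field. Suppose $\langle\mathbf n,F(r)\rangle\le0$ for all $r\in\mathcal C\cap O$ and all outer normals $\mathbf n$ at $r$. Then a forward integral curve of $F$ that starts in $\mathcal C\cap O$ stays in $\mathcal C$ as long as it stays in $O$.*

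**Proposition 3** ([11], [12]). *Let $\Psi_t$ be the fundamental matrix of a linear Itô equation with constant coefficients. Then $t^{-1}\log\|\Psi_t\|$ converges a.s. and in mean to a constant, the top exponent. For a block triangular equation, this constant is the largest of the top exponents of the diagonal blocks.*

**Proposition 4** (stable manifold theorem [13], [14]). *Let $x^*$ be an equilibrium of a stochastic differential equation with $C^\infty$ coefficients on a compact manifold. Almost surely, the initial points whose trajectories converge exponentially fast to $x^*$ form an immersed submanifold. Its dimension is the number of negative Lyapunov exponents of the linearization at $x^*$, counted with multiplicity.*

## III. Geometry and Dynamics of the Closed Loop

### A. The cone of reachable states

One might expect that a strong, badly chosen feedback could confine the filter to a region away from the target. For a spin this is impossible unless an undesired eigenstate is an equilibrium.

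**Proposition 5.** *Let $\Phi$ be a feedback law with $\Phi(P_k)\ne0$ for all $k\ne m$. For $\varepsilon>0$ let $\tau_\varepsilon=\inf\{t:N_t\le\varepsilon\}$. Then*

$$
\lim_{t\to\infty}\ \sup_{\rho_0\in\mathcal P}\mathbb P[\tau_\varepsilon>t]=0 .
$$

*Proof.* For a matrix $X$ define the linear map $\hat Xr=Xr+rX^*$ on Hermitian matrices, so that $e^{t\hat X}r=e^{tX}re^{tX^*}$. Define also

$$
\mathcal Dr=(1-\eta)MZrZ-\tfrac12(1+\eta)M(Z^2r+rZ^2).
$$

In coordinates,

$$
(\mathcal Dr)_{kl}=-\tfrac M2\big((k-l)^2+\eta(k+l-2m)^2\big)r_{kl}.\tag{4}
$$

Extend $\Phi$ to nonzero $r\ge0$ by $\Phi(r)=\Phi(r/{\rm Tr}\,r)$. By Itô's rule, (2) is the equation for $\rho=r/{\rm Tr}\,r$ when

$$
dr=\big(\mathcal Dr+\Phi(r)\hat Ar+2\sigma^2{\rm Tr}[Z\rho]\hat Zr\big)dt+\sigma\hat Zr\circ dW .
$$

The last drift term can be absorbed in the input of Proposition 1. Thus every solution of

$$
\dot r=\mathcal Dr+\Phi(r)\hat Ar+v(t)\hat Zr,\qquad r(0)=\rho_0,\tag{5}
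$$

with piecewise constant $v$ lies, after normalization, in the support of the law of (2).

Let $S(t)$ be the fundamental matrix of $\Phi(r(t))A+v(t)Z-\frac12(1+\eta)MZ^2$. The map $r\mapsto ZrZ$ preserves positivity, so iterating the variation of constants formula gives

$$
r(t)\ge S(t)r(0)S(t)^*.\tag{6}
$$

Fix $\rho_0\neq P_m$. Let $\mathcal C$ be the closure of the set of positive multiples of all points reached by (5). This is a closed cone of positive semidefinite matrices. By homogeneity and continuous dependence on initial data, solutions of the differential equation in (5) that start in $\mathcal C\setminus\{0\}$ stay in $\mathcal C$. The main task is to show that $P_m\in\mathcal C$.

*Step 1: large inputs.* Apply $v=s/t$ for a time $t$ and let $t\to0$. This shows that $e^{s\hat Z}\mathcal C\subset\mathcal C$ for every real $s$. As $s\to+\infty$, the normalization of $e^{s\hat Z}r$ tends to $P_k$, where $k$ is the largest index with $r_{kk}>0$. As $s\to-\infty$ the same holds with the smallest index. For $r=\rho_0$ one of these two indices differs from $m$. Hence $P_k\in\mathcal C$ for some $k\ne m$.

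*Step 2: populating all levels.* Start at this $P_k$ with $v=0$. Let $d=|l-k|$. As $A$ is tridiagonal, the Peano–Baker series gives

$$
S(t)_{lk}=\frac{(t\Phi(P_k))^d}{d!}(A^d)_{lk}+o(t^d),\qquad (A^d)_{lk}\ne0 .
$$

By (6), $\mathcal C$ contains a matrix $r^\circ$ whose diagonal entries are all positive. If $|m|=j$, Step 1 applied to $r^\circ$ gives $P_m\in\mathcal C$. In Steps 3 and 4 we therefore assume $|m|<j$, so that $\Phi(P_{\pm j})\neq0$.

*Step 3: removing the feedback term.* Let $O_+=\{r:r_{jj}>0\}$, $O_-=\{r:r_{-j,-j}>0\}$ and $O=O_+\cap O_-$. We claim that

$$
\langle\mathbf n,\mathcal Dr\rangle\le0\quad\text{for all }r\in\mathcal C\cap O\text{ and all outer normals }\mathbf n\text{ at }r.\tag{7}
$$

Take a nonzero $r\in\mathcal C$. Apply $e^{s\hat Z}$, follow (5) with $v=0$ for a time $t$, and apply $e^{-s\hat Z}$. As a function of $t$, this is a curve in $\mathcal C$ that starts at $r$. The maps $\mathcal D$ and $\hat Z$ commute, and $e^{-sZ}J_\pm e^{sZ}=e^{\mp s}J_\pm$. Computing the initial velocity, we obtain for every outer normal at $r$

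$$
\langle\mathbf n,\mathcal Dr\rangle+\tfrac12\Phi(e^{s\hat Z}r)\,\big\langle\mathbf n,(e^{s}\hat J_--e^{-s}\hat J_+)r\big\rangle\le0\qquad(s\in\mathbb R).\tag{8}
$$

Moreover, $\Phi(e^{s\hat Z}r)\to\Phi(P_{\pm j})$ as $s\to\pm\infty$ if $r\in O_\pm$.

Suppose first that $\Phi(P_j)$ and $\Phi(P_{-j})$ have opposite signs. For $r\in\mathcal C\cap O$ there is then an $s$ with $\Phi(e^{s\hat Z}r)=0$, and (8) gives (7).

Suppose instead that both have the sign $\delta\in\{1,-1\}$. Divide (8) by $e^{|s|}$ and let $s\to\pm\infty$. This gives

$$
\langle\mathbf n,\delta\hat J_-r\rangle\le0\ \text{ on }\mathcal C\cap O_+,\qquad
\langle\mathbf n,-\delta\hat J_+r\rangle\le0\ \text{ on }\mathcal C\cap O_- .
$$

The flow of $\hat J_-$ conserves $r_{jj}$, and that of $\hat J_+$ conserves $r_{-j,-j}$. By Proposition 2, for $t\ge0$ the map $e^{t\delta\hat J_-}$ preserves $\mathcal C\cap O_+$, and $e^{-t\delta\hat J_+}$ preserves $\mathcal C\cap O_-$.

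For $r\in\mathcal C\cap O$, the $(-j,-j)$ entry of $e^{t\delta\hat J_-}r$ is a nonzero, nonnegative polynomial in $t$. So $e^{t\delta\hat J_-}r\in\mathcal C\cap O$ for all but finitely many $t\ge0$. It follows that $e^{t\delta\hat J_-}$ preserves the closure of $\mathcal C\cap O$ for all $t\ge0$. The same argument applies to $e^{-t\delta\hat J_+}$. By the Lie product formula, this closure is also preserved by

$$
e^{t\delta\hat A}=\lim_{n\to\infty}\big(e^{t\delta\hat J_-/2n}e^{-t\delta\hat J_+/2n}\big)^n,\qquad t\ge0 .
$$

But $e^{t\hat A}$ is a rotation about the $y$ axis and has period $2\pi$. Hence, for $r\in\mathcal C\cap O$, the curve $e^{t\hat A}r$ lies in $\mathcal C$ for both signs of $t$, and $\langle\mathbf n,\hat Ar\rangle=0$. Now (8) with $s=0$ gives (7).

*Step 4: selecting the target.* By (4), the flow of $\mathcal D$ preserves $O$. Proposition 2 and (7) give $e^{t\mathcal D}r^\circ\in\mathcal C$ for all $t\ge0$. The coefficient in (4) is negative unless $k=l=m$, so $e^{t\mathcal D}r^\circ\to r^\circ_{mm}P_m$. Thus $P_m\in\mathcal C$.

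*Step 5: uniformity.* By Proposition 1, for every $\rho_0$ there is a $t\ge0$ with $\mathbb P[N_t<\varepsilon]>0$. This is trivial for $\rho_0=P_m$. By the Feller property this probability is lower semicontinuous in $\rho_0$. Compactness of $\mathcal P$ gives $T,q>0$ with $\mathbb P[\tau_\varepsilon\le T]\ge q$ for all $\rho_0$. The Markov property then yields $\mathbb P[\tau_\varepsilon>nT]\le(1-q)^n$. ∎

### B. A planar problem

Near the target, the feedback acts to first order only on the coherences with the two neighboring levels. This will lead to the equations

$$
\begin{aligned}
d\xi_1&=-\big(\tfrac M2\xi_1+\alpha\xi_1+\beta\xi_2\big)dt+\sigma\xi_1\,dW,\\
d\xi_2&=-\big(\tfrac M2\xi_2+\alpha\xi_1+\beta\xi_2\big)dt-\sigma\xi_2\,dW,
\end{aligned}\tag{9}
$$

with real parameters $\alpha,\beta$. Let $K_\nu$ be the modified Bessel function of the second kind, and set

$$
\nu=\frac{\beta-\alpha}{2\eta M},\qquad \zeta=\frac{\sqrt{\alpha\beta}}{\eta M},\qquad g=-{\rm Re}\,\frac{\zeta K_\nu'(\zeta)}{K_\nu(\zeta)} .
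$$

Here $\zeta$ is positive imaginary if $\alpha\beta<0$, and we put $g=|\nu|$ if $\alpha\beta=0$. Define

$$
\lambda(\alpha,\beta)=\eta M\,g-\tfrac12\big((1+\eta)M+\alpha+\beta\big).\tag{10}
$$

The next lemma is the formula of [16], [17] in our variables. We include a proof for completeness.

**Lemma 1.** *The top exponent of (9) is $\lambda(\alpha,\beta)$.*

*Proof.* Pass to Stratonovich form and multiply $\xi$ by $e^{((1+\eta)M+\alpha+\beta)t/2}$. With $h=\sigma^2\nu$, we must show that

$$
d\xi=\begin{pmatrix}h&-\beta\\-\alpha&-h\end{pmatrix}\xi\,dt+\sigma\begin{pmatrix}1&0\\0&-1\end{pmatrix}\xi\circ dW
$$

has top exponent $\sigma^2g$. If $\alpha\beta=0$, the system is triangular and the exponent is $|h|$. Otherwise let $w=\sqrt{|\alpha\beta|}$. A diagonal change of basis replaces the entries $(-\beta,-\alpha)$ by $(w,w)$ if $\alpha\beta>0$, and by $(-w,w)$ if $\alpha\beta<0$.

*The case $\alpha\beta>0$.* The fundamental matrix has nonnegative entries, so it suffices to follow the solution starting at $(1,1)$. With $\theta=\log(\xi_1/\xi_2)$,

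$$
d\theta=(2h-2w\sinh\theta)dt+2\sigma\,dW,\qquad d\log\sqrt{\xi_1\xi_2}=w\cosh\theta\,dt .
$$

The process $\theta$ is ergodic, with invariant density $e^{\nu\theta-\zeta\cosh\theta}/(2K_\nu(\zeta))$. In particular $\theta_t/t\to0$ in probability. The exponent is therefore the invariant mean of $w\cosh\theta$, which is $-wK_\nu'(\zeta)/K_\nu(\zeta)=\sigma^2g$.

*The case $\alpha\beta<0$.* Let $y=w/\sigma^2$ and let $\varphi$ be the polar angle of $\xi$. Then

$$
\begin{aligned}
d\varphi&=(w-h\sin2\varphi)dt-\sigma\sin2\varphi\circ dW,\\
d\log|\xi|&=\sigma^2(\nu\cos2\varphi+\sin^22\varphi)dt+\sigma\cos2\varphi\,dW .
\end{aligned}
$$

The angle crosses each multiple of $\pi/2$ only upward. In the first quadrant, $\theta=\log\tan\varphi$ runs from $-\infty$ to $+\infty$ and satisfies

$$
d\theta=2\sigma^2U'(\theta)dt-2\sigma\,dW,\qquad U(\theta)=y\sinh\theta-\nu\theta .
$$

By the Green function formula for a scalar diffusion, its mean occupation density during this passage is $f/(2\sigma^2)$, where

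$$
f(\theta)=\int_\theta^\infty e^{U(\theta)-U(\theta')}d\theta',\qquad f'=U'f-1,\qquad f(\theta)=O(e^{-|\theta|}).
$$

The drift of $\log|\xi|$ in this quadrant is $\sigma^2({\rm sech}^2\theta-\nu\tanh\theta)$. The next quadrant is the same with $\nu$ replaced by $-\nu$. Put

$$
I_\nu=\int f\,d\theta,\qquad R_\nu=\int({\rm sech}^2\theta-\nu\tanh\theta)f\,d\theta .
$$

The law of large numbers for successive passages shows that every nonzero solution has exponent $\sigma^2(R_\nu+R_{-\nu})/(I_\nu+I_{-\nu})$.

Integration by parts gives $R_\nu=-y\lim_{L\to\infty}\int_{-L}^Lf\sinh\theta\,d\theta$. Insert the definition of $f$. The region $\theta'>L$ contributes

$$
f(L)\int_{-L}^L e^{U(\theta)-U(L)}\sinh\theta\,d\theta=O(f(L)),
$$

which tends to zero. On the triangle $-L<\theta<\theta'<L$, the symmetry $(\theta,\theta')\mapsto(-\theta',-\theta)$ lets us replace $\sinh\theta$ by $\frac12(\sinh\theta-\sinh\theta')$. Monotone convergence then gives $R_\nu=-\frac y2\,\partial_yI_\nu$.

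Finally, substitute $\theta=s-t$ and $\theta'=s+t$ and use Nicholson's formula [19, §13.73]:

$$
I_\nu+I_{-\nu}=8\int_0^\infty K_0(2y\sinh t)\cosh(2\nu t)\,dt=4|K_\nu(iy)|^2 .
$$

The exponent is thus $-\frac12\sigma^2y\,\partial_y\log|K_\nu(iy)|^2=\sigma^2g$. ∎

We also need an estimate, which follows from a standard Riccati comparison (cf. [20]).

**Lemma 2.** *If $\alpha,\beta\ge0$, then $\lambda(\alpha,\beta)<-M/2$. If in addition $\alpha\beta=0$, then $\lambda(\alpha,\beta)=-(1+\eta)M/2$.*

*Proof.* The case $\alpha\beta=0$ is immediate from (10). Otherwise let $R=\sqrt{\zeta^2+\nu^2}=(\alpha+\beta)/(2\eta M)$. We must show that $D=g-R-\frac12$ is negative.

Fix $\nu$ and regard $D$ as a function of $\zeta>0$. It is finite everywhere because $K_\nu>0$. Bessel's equation gives $\zeta g'=g^2-R^2$, while $\zeta R'=\zeta^2/R\le R$. Hence

$$
\zeta D'\ge(D+\tfrac12)^2+2RD .
$$

If $D\ge0$ at some point, then from there on $D\geq 0$ and $\zeta D'\ge(D+\frac12)^2$. This forces $D$ to blow up at a finite $\zeta$, which is impossible. ∎

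### C. Dynamics near the target

Throughout this subsection $\Phi(P_m)=0$. Let $\partial_\pm\Phi$ be the derivative of $\Phi$ at $P_m$ in the direction $\psi_{m\pm1}\psi_m^*+\psi_m\psi_{m\pm1}^*$, taken to be zero if $|m\pm1|>j$. These directions are tangent to the pure states, so the derivatives do not depend on the extension of $\Phi$. From now on

$$
\alpha=c_m\,\partial_+\Phi,\qquad \beta=-c_{-m}\,\partial_-\Phi,\qquad \lambda=\lambda(\alpha,\beta),\qquad \mu_*=\max(2\lambda,-2\eta M).\tag{11}
$$

Equation (2) gives $dN=-\Phi(\rho)[A,\rho]_{mm}dt+2\sigma\,{\rm Tr}[Z\rho]\rho_{mm}dW$. By (3), both coefficients are bounded by $CN$. So $N_t$ is $N_0$ times a stochastic exponential with bounded coefficients, and

$$
\mathbb E\sup_{t\le T}N_t^p\le C_{p,T}N_0^p\qquad(p,T>0).\tag{12}
$$

For $k\ne m$ let $x_k=\rho_{km}$ and $q_k=\rho_{kk}$. By (3), $\Phi(\rho)=\ell(x)+o(\sqrt N)$, where $\ell$ is a real linear functional in which ${\rm Re}\,x_{m\pm1}$ has coefficient $\partial_\pm\Phi$. Also

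$$
[A,\rho]_{km}=A_{km}+O(\sqrt N),\qquad [A,\rho]_{kk}=2A_{km}{\rm Re}\,x_k+O(N).
$$

Thus $x$ and $q$ satisfy

$$
dx_k=\big(-\tfrac M2(k-m)^2x_k+A_{km}\ell(x)\big)dt+\sigma(k-m)x_k\,dW,\tag{13}
$$

$$
dq_k=2A_{km}\ell(x)\,{\rm Re}\,x_k\,dt+2\sigma(k-m)q_k\,dW,\tag{14}
$$

up to errors in the coefficients that are $o(\sqrt N)$ in (13) and $o(N)$ in (14).

Regard $x$ as a real vector and set $u=(x\otimes x,q)$. Since $\sum q_k=N$ and $|x|^2\le N$, there is a constant $C_0$ with

$$
C_0^{-1}N\le|u|\le C_0N.\tag{15}
$$

By Itô's rule, (13) and (14) induce a linear equation for $u$ with constant coefficients. Let $\Psi_t$ be its fundamental matrix, and let $\Xi_t$ be that of (13). We write $u_t$ for the value of $u$ along the actual filter (2).

**Lemma 3.** *The top exponent of $\Xi$ is $\max(\lambda,-\frac12(1+\eta)M)$, and that of $\Psi$ is $\mu_*$. For fixed $T$,*

$$
\mathbb E|u_T-\Psi_Tu_0|^2=o(N_0^2)\qquad\text{as }\rho_0\to P_m.\tag{16}
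$$

*Proof.* The only nonzero entries $A_{km}$ are $A_{m+1,m}=-c_m$ and $A_{m-1,m}=c_{-m}$. Hence every real coordinate of $x$ other than ${\rm Re}\,x_{m\pm1}$ obeys a closed scalar equation, with exponent $-\frac12(1+\eta)M(k-m)^2$. The largest of these exponents is $-\frac12(1+\eta)M$.

If $|m|<j$, the remaining diagonal block is (9), with $\xi_1={\rm Re}\,x_{m+1}/c_m$ and $\xi_2=-{\rm Re}\,x_{m-1}/c_{-m}$. If $|m|=j$, it is a scalar block with exponent $-\frac12(1+\eta)M-\alpha-\beta$. In that case $\alpha\beta=0$, and (10) reads $\lambda=-\frac12(1+\eta)M+\max(0,-\alpha-\beta)$. In both cases Lemma 1 and Proposition 3 give the claim for $\Xi$.

The matrix $\Psi$ is block triangular. Its diagonal blocks are $\Xi\otimes\Xi$ and scalars with exponents $-2\eta M(k-m)^2$. As $1+\eta\ge2\eta$, its top exponent is $\mu_*$.

The process $u_t$ satisfies the linear equation for $u$ up to errors in the coefficients bounded by $N\omega(N)$. Here $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$. The Itô isometry and Gronwall's inequality give

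$$
\mathbb E|u_T-\Psi_Tu_0|^2\le C_T\int_0^T\mathbb E[N_t^2\omega(N_t)^2]\,dt .
$$

Splitting at $N_t=\sqrt{N_0}$ bounds the integrand by $\omega(\sqrt{N_0})^2\,\mathbb EN_t^2+CN_0^{-1/2}\,\mathbb EN_t^3$. By (12) this is $o(N_0^2)$, uniformly in $t\le T$. ∎

**Lemma 4.** *For every $\mu>\mu_*$ there are $p\in(0,1]$ and $T,\varepsilon_0>0$ such that $\mathbb EN_T^p\le e^{p\mu T}N_0^p$ whenever $N_0\le\varepsilon_0$.*

*Proof.* By Proposition 3 and Lemma 3, we can choose $T$ so that $Q=C_0^2\|\Psi_T\|$ satisfies $\mathbb E\log Q<\mu T$. Since $\mathbb EQ<\infty$, we have $p^{-1}\log\mathbb EQ^p\to\mathbb E\log Q$ as $p\downarrow0$. Choose $p\le1$ with $\mathbb EQ^p<e^{p\mu T}$. By (15) and (16),

$$
\mathbb EN_T^p\le C_0^p\,\mathbb E|\Psi_Tu_0|^p+C_0^p\,\mathbb E|u_T-\Psi_Tu_0|^p\le(\mathbb EQ^p+o(1))N_0^p .
$$

It remains to take $\varepsilon_0$ small. ∎

## IV. Stabilization of the Target

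### A. From local to global stability

**Theorem 1.** *Under a $C^1$ feedback law, the target is globally stable if and only if it is stable in probability and $\Phi(P_k)\ne0$ for all $k\ne m$.*

*Proof.* Necessity is clear. Conversely, Proposition 5 shows that $\tau_\varepsilon<\infty$ a.s. By the strong Markov property, for $a>0$,

$$
\mathbb P\Big[\limsup_{t\to\infty}N_t>a\Big]\le\sup_{\rho:\,N(\rho)\le\varepsilon}\mathbb P_\rho\Big[\sup_tN_t>a\Big].
$$

The right side tends to zero with $\varepsilon$. ∎

### B. The criterion for exponential stability

**Theorem 2.** *Let $\Phi$ be a $C^1$ feedback law for (2), with arbitrary $j$, $m$, $M>0$ and $\eta\in(0,1]$. The target is exponentially stable if and only if*

- *(a) $\Phi(P_m)=0$ and $\Phi(P_k)\ne0$ for all $k\ne m$, and*
- *(b) the number $\lambda$ given by (10) and (11) is negative.*

*In that case the target is globally stable, $\sup_{\rho_0}\mathbb EN_t$ decays exponentially, and for every $\rho_0\in\mathcal P$*

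$$
\limsup_{t\to\infty}\frac1t\log N_t\le\max(2\lambda,-2\eta M)\quad\text{a.s.}\tag{17}
$$

*If $\Phi$ is $C^\infty$, then (a) and (b) are also necessary for $\limsup_{t\to\infty}t^{-1}\log N_t<0$ to hold a.s. for every $\rho_0\in\mathcal P$.*

*Proof.* *Sufficiency.* Assume (a) and (b), and fix $\mu\in(\mu_*,0)$. Take $p,T,\varepsilon_0$ from Lemma 4, and put

$$
\kappa=e^{p\mu T}<1,\qquad \tau=\inf\{n\ge0:N_{nT}>\varepsilon_0\}.
$$

Then $\kappa^{-(n\wedge\tau)}N^p_{(n\wedge\tau)T}$ is a nonnegative supermartingale. Hence

$$
\mathbb E[N_{nT}^p;\tau>n]\le\kappa^nN_0^p,\qquad \mathbb P[\tau=k]\le\varepsilon_0^{-p}\kappa^kN_0^p .
$$

Let $a(t)=\sup_{\rho_0}\mathbb EN_t^p\le1$. Conditioning at time $\tau T$ gives, for every $\rho_0$,

$$
\mathbb EN_{nT}^p\le N_0^p\Big(\kappa^n+\varepsilon_0^{-p}\sum_{k=0}^n\kappa^k\,a((n-k)T)\Big).\tag{18}
$$

The bracket is bounded in $n$. Together with (12), this gives $\sup_t\mathbb EN_t^p\le CN_0^p$. The strong Markov property at $\tau_\varepsilon$ then yields

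$$
a(t)\le\sup_{\rho_0}\mathbb P[\tau_\varepsilon>t]+C\varepsilon^p .
$$

By Proposition 5, $a(t)\to0$. So the bracket in (18) tends to zero, and it is at most $\frac12$ for some $n$. Iterating this bound, and using (12) at intermediate times, gives $\mathbb EN_t^p\le Ce^{-\gamma t}N_0^p$ with $\gamma>0$.

*Consequences.* Since $N_t\le N_t^p$, the mean infidelity decays exponentially and uniformly in $\rho_0$. By (12) and the Markov property,

$$
\sum_{n\ge0}\mathbb E\sup_{n\le t\le n+1}N_t^p\le CN_0^p .
$$

This gives both stability in probability and $N_t\to0$ a.s.

For (17), fix $n_0$ and let $E_n$ be the event that $N_{kT}\le\varepsilon_0$ for $n_0\le k\le n$. Lemma 4 and (12) give

$$
\mathbb E\Big[\sup_{nT\le t\le(n+1)T}N_t^p;\ E_n\Big]\le C\kappa^{n-n_0}.
$$

By Markov's inequality and the Borel–Cantelli lemma, $\limsup t^{-1}\log N_t\le\mu$ a.s. on $\bigcap_{n\ge n_0}E_n$. Since $N_t\to0$, almost every path belongs to this intersection for some $n_0$. Letting $\mu\downarrow\mu_*$ proves (17).

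*Necessity.* Suppose the target is exponentially stable, with constants $p,\gamma,C$. Then $P_m$ is an equilibrium and no other $P_k$ is, which is (a).

Let $x^0\perp\psi_m$ be a unit vector, and start the filter at the pure state with vector $\sqrt{1-\varepsilon}\,\psi_m+\sqrt\varepsilon\,x^0$. Then $N_0=\varepsilon$ and $x(0)=\sqrt{\varepsilon(1-\varepsilon)}\,x^0$. By (16), $|x(T)|^2/\varepsilon\to|\Xi_Tx^0|^2$ in probability as $\varepsilon\to0$. As $|x|^2\le N$, Fatou's lemma gives

$$
\mathbb E|\Xi_Tx^0|^{2p}\le Ce^{-\gamma T}\qquad\text{for every }T .
$$

Sum over a real basis of vectors $x^0$ and apply Jensen's inequality. The top exponent of $\Xi$ is then at most $-\gamma/(2p)$, and (b) follows from Lemma 3.

*Necessity for almost sure exponential convergence.* Let $\Phi$ be $C^\infty$, and suppose that $N_t$ decays exponentially a.s. for every $\rho_0$. By the Feller property, the point mass at $P_m$ is stationary. So $P_m$ is an equilibrium and no other $P_k$ is, which is (a).

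After the cutoff, we may regard (2) as an equation on a torus of dimension $(2j+1)^2-1$. Consider the Hermitian matrices whose only nonzero entries are at $(k,m)$ and $(m,k)$ with $k\ne m$. They form an invariant subspace for the linearization of (2) at $P_m$, and on this subspace the linearization is (13).

If $\lambda\ge0$, the linearization therefore has a nonnegative Lyapunov exponent. By Proposition 4, the initial points that converge exponentially to $P_m$ form a.s. a Lebesgue null set. By Fubini's theorem, exponential convergence has probability zero for almost every $\rho_0$. This is a contradiction, because $\mathcal P$ has nonempty interior. ∎

### C. Linear control for arbitrary spin

For a linear law $\Phi(\rho)={\rm Tr}[F\rho]$ with Hermitian $F$, the data in Theorem 2 are matrix entries:

$$
\Phi(P_k)=F_{kk},\qquad \alpha=2c_m{\rm Re}\,F_{m,m+1},\qquad \beta=-2c_{-m}{\rm Re}\,F_{m,m-1}.
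$$

The other off-diagonal entries of $F$ have no influence on exponential stability. We can now settle the conjecture of [1].

**Theorem 3.** *For all $j$, $m$, $M>0$, $\eta\in(0,1]$, $G\ge0$ and $H\ne0$, the law (1) makes $P_m$ globally stable and exponentially stable. For every initial state,*

$$
\limsup_{t\to\infty}\frac1t\log\big(1-{\rm Tr}[\rho_tP_m]\big)\le-\min(1,2\eta)M\quad\text{a.s.}
$$

*If $|m|=j$ or $G=0$, the right side may be replaced by $-2\eta M$.*

*Proof.* Here $F=G(J_xZ+ZJ_x)+HZ$. Thus $F_{kk}=H(k-m)$, and (a) holds. Also $F_{m,m\pm1}=\pm Gc_{\pm m}$, so

$$
\alpha=2Gc_m^2\ge0,\qquad \beta=2Gc_{-m}^2\ge0 .
$$

Lemma 2 gives $2\lambda<-M$. If $|m|=j$ or $G=0$, it gives $2\lambda=-(1+\eta)M\le-2\eta M$. Now apply Theorem 2. ∎

The criterion also covers gains outside the conjecture. For $|m|=j$ we have $\alpha\beta=0$ and $\alpha+\beta=jG$. The law (1) is then exponentially stabilizing exactly when

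$$
H\ne0\quad\text{and}\quad G>-\frac{(1+\eta)M}{2j}.
$$

Tsumura's law [4] has the form $G[A,\rho]_{mm}+H\,{\rm Tr}[Z\rho]$. It has the same $\Phi(P_k)$, $\alpha$ and $\beta$ as (1), so Theorem 3 holds for it as well.

We close by comparing with [5] for interior targets. The rate proved there, expressed in terms of $N$, is $\eta M$, whereas Theorem 3 gives $2\eta M$ for the same law $G=0$. The reachability hypothesis of [5, Lemma 6.1] requires

$$
-\Phi(\rho)[A,\rho]_{mm}<2\eta M\,{\rm Tr}[Z^2\rho]\,\rho_{mm}
$$

at states $\rho\ne P_m$ with ${\rm Tr}[Z\rho]=0$. At such states (1) equals

$$
G\sum_{k=-j}^{j-1}2c_k\big(2(k-m)+1\big){\rm Re}\,\rho_{k+1,k},
$$

while $[A,\rho]_{mm}$ consists of only the terms $k=m-1$ and $k=m$ of the sum. For $j\ge\frac32$ there are further terms. We can therefore add small coherences to a positive definite diagonal state so that the two expressions have opposite signs. The hypothesis then fails for large $G$, although Proposition 5 still applies.

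## V. Conclusion

For the spin filter (2), exponential stability under a $C^1$ feedback law is decided by finitely many numbers: the values of the law at the eigenstates and two derivatives at the target. The test requires no Lyapunov function, and its local part is the same for every spin. In particular, the linear law of [1] works throughout the conjectured range of parameters.

The results have limits. When $\lambda\ge0$ we have excluded exponential stability but not slower convergence, and Theorem 1 reduces that question to a local one. The asymptotic rate (17) is explicit, but the constants in the moment bounds come from a compactness argument. We have assumed that the filter is matched to the system. Finally, Proposition 5 uses the equal spacing of the levels and the periodicity of spin rotations, and we do not know for which other pairs of measurement and control operators it remains true.
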